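# Counting and Chronology: Independent Preferences on Histories in Defeasible Action Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

When constraints, observations and action effects are all defeasible, an action theory must choose among histories that violate different defaults at different times. We study the preorders on finite sequences of violations that can make this choice. We assume that there are finitely many kinds of violation, and that a step at which two sequences agree is irrelevant to their comparison.

We prove that every such preorder can be completed to a finite priority hierarchy in which each level adds weights, inspects the earliest difference, or inspects the latest difference. The total preorders in this class are therefore exactly the hierarchies. Those that guarantee Zhang's temporal definiteness in all finite deterministic domains are exactly the hierarchies without ties.

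For the total preorders we obtain a dichotomy. If no adding level is needed, prediction in each finite domain is computed by a logic program with one situation variable per rule, and plan existence and temporal definiteness are decidable. Otherwise some domain has no such program under the answer set semantics, and both problems are undecidable. Comparisons of length three distinguish the two cases.

## 1 Introduction

Defaults about action conflict in two ways. Two defaults may compete at the same moment, as when a causal constraint opposes inertia. A violation at one moment may also be traded for a violation at another, as when a surprising observation can be blamed on any of several earlier actions. A theory of prediction and postdiction has to settle conflicts of both kinds.

Zhang (2002) treats defeasible constraints, observations and effects together, by translating them into logic programs with priorities among types of rules. He singles out a property called *temporal definiteness*: a fluent whose value is known should still have a known value after further actions. His wounded bird example shows that the property can fail, and he repairs the example by adding a preference between two constraints. This raises a general question. Which preferences guarantee definiteness, and which of them can a logic program carry out?

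The difficulty can be seen in the stolen car problem (Kautz 1986). A car is parked and is found missing several nights later. Chronological minimization (Kautz 1986; Shoham 1988) postpones abnormalities, so it concludes that the theft occurred on the last night. An additive ranking (Spohn 1988; Friedman and Halpern 1996) counts abnormalities and leaves the night open. However, counting needs unbounded memory. One may hope for a third method that combines the advantages of both.

We study the whole space of methods under one assumption, called *independence*: a step at which two histories have the same violations may be deleted from both without changing their comparison. A preorder with this property is called a *policy*. We assume no numerical representation, computability or symmetry in time. For a finite set of possible violations and finite transition systems, we prove the following.

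1. Every policy can be completed to a finite hierarchy of counting, chronological and reverse chronological levels. Every total policy is such a hierarchy (Theorem 1).
2. A policy guarantees temporal definiteness in deterministic domains exactly when it is a hierarchy without ties. It satisfies rational monotony exactly when its strict preferences are those of a hierarchy (Theorems 2 and 3).
3. If answer set programs with one situation variable per rule can carry out a policy, then all its strict preferences belong to a hierarchy without counting levels (Theorem 4).
4. For a total policy, the existence of such programs, decidability of plan existence and decidability of temporal definiteness are each equivalent to the absence of counting (Theorem 5).

Among total policies, then, the third method does not exist. If such a policy regards theft as abnormal and has decidable plan existence, it places the theft on the first night or on the last.

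Section 2 introduces domains and policies. Section 3 states the representation theorem, and Section 4 derives the characterizations. Section 5 discusses related work and Section 6 concludes. Appendix A proves a theorem on ordered vector spaces, and Appendix B contains the remaining proofs.

## 2 Domains and Policies: An Overview

Fix a finite nonempty set $\Sigma$ of *records*. In the intended reading, the record of a step is the set of defeasible constraints, effects and inertia rules violated at that step. A defeasible observation can be treated as a step whose record says whether the report was false. Our results use no structure on $\Sigma$. A word over $\Sigma$ is called a *trace*.

**Definition 1.** A *domain* $\mathcal D$ has finite sets of states, actions and fluents, a nonempty set of initial states, and a truth value for each fluent in each state. It also has a set of *transitions* $(r,A,c,r')$, where $r,r'$ are states, $A$ is an action and $c\in\Sigma$. Every state has at least one transition for every action. The domain is *deterministic* if it has one initial state and each triple $(r,A,c)$ has at most one successor $r'$.

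In a deterministic domain, the only uncertainty concerns which defaults are violated. A *history* for an action string $\alpha=A_1\cdots A_n$ is a path from an initial state that carries these actions. Its trace is its sequence of records.

**Definition 2.** A *policy* $\preceq$ consists of a reflexive and transitive relation on each $\Sigma^n$ such that

$$xy\preceq x'y'\quad\Longleftrightarrow\quad xcy\preceq x'cy' \tag{1}$$

whenever $c\in\Sigma$, $|x|=|x'|$ and $|y|=|y'|$.

Condition (1) is independence. We write $u\prec v$ if $u\preceq v$ and $v\not\preceq u$, and $u\sim v$ if both $u\preceq v$ and $v\preceq u$. Smaller traces are preferred. A policy is *total* if any two traces of equal length are comparable. It is *linear* if, in addition, $u\sim v$ implies $u=v$.

**Definition 3.** An *observation* about $\alpha=A_1\cdots A_n$ is a Boolean combination of propositions "$F$ **after** $A_1\cdots A_i$", where $0\le i\le n$. A history for $\alpha$ is *preferred given* $\varphi$ if it satisfies $\varphi$ and no history for $\alpha$ satisfying $\varphi$ has a strictly smaller trace. We write $\varphi\mid\!\sim\psi$ if all these histories satisfy $\psi$.

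When $\varphi$ is omitted, it is *true*. For a fluent literal $L$, we write $\mathcal D\models L$ **after** $\alpha$ if $L$ holds at the end of every preferred history for $\alpha$. Every action string has at least one preferred history.

**Example 1.** Let records be sets of defaults, and put $u\preceq v$ if $u_i\subseteq v_i$ for all $i$. This is the *inclusion policy*. In Zhang's example, birds normally fly, wounded birds normally do not, and shooting wounds a bird. The action *Shoot* has two transitions, each violating one of the two constraints. Their records are incomparable, so the bird's ability to fly becomes unknown.

**Example 2.** The stolen car domain has an initial state *Parked*, a state *Gone* and an action *Wait*. Staying in either state has record $p$, and passing from *Parked* to *Gone* has record $q$. If the car is observed to be gone after $n$ steps, the possible traces are the words in $\{p,q\}^n$ with exactly one $q$.

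## 3 Priority Hierarchies

**Definition 4.** A *level* is a pair $(\mu,w)$, where $\mu\in\{\mathit{sum},\mathit{first},\mathit{last}\}$ and $w:\Sigma\to\mathbb R$. For $u,v\in\Sigma^n$, put $d_i=w(v_i)-w(u_i)$. The *verdict* of the level on $(u,v)$ is the sign of

- $d_1+\cdots+d_n$, if $\mu=\mathit{sum}$;
- the first nonzero $d_i$, if $\mu=\mathit{first}$;
- the last nonzero $d_i$, if $\mu=\mathit{last}$.

The verdict is $0$ if all $d_i$ vanish. A *hierarchy* is a finite list of levels. It puts $u\prec v$ if the first nonzero verdict in the list is positive, and $u\sim v$ if all verdicts are zero. A hierarchy is *chronological* if it has no *sum* level.

Each level compares a number, or compares a sequence of numbers lexicographically from one end. A common step contributes $d_i=0$. Hence every hierarchy defines a total policy.

A total policy *completes* $\preceq$ if it preserves every strict preference and every tie of $\preceq$. Our main result is the following.

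**Theorem 1.** *Every policy is completed by a hierarchy with at most $2(|\Sigma|-1)$ levels. In particular, the total policies are exactly those defined by hierarchies.*

The proof first uses long traces to show that comparisons of any fixed length admit additive weights, which may depend on position. Ramsey's theorem then gives an order on sequences of vectors that depends only on relative positions. Appendix A decomposes every such order into levels.

**Example 3.** Let $\Sigma=\{p,q\}$ and require $p\prec q$. By Theorem 1 there are seven total policies. One consists of a *first* level, one of a *last* level, and one of a *sum* level. The other four count the $q$'s and then break ties by a *first* or *last* level, in favour of either letter.

**Example 4.** It would not suffice to require (1) only at the two ends of a trace. Let $\Sigma=\{0,1\}$ and compare traces by $\sum_i(3/2)^iu_i$. Common prefixes and suffixes are irrelevant to this order. However, $001\prec110$ and $1100\prec0001$, so no hierarchy defines it.

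Action theories are often assessed on lists of scenarios. The proof of Theorem 1 also determines when such a list can be satisfied.

**Corollary 1.** *A set of strict comparisons between traces of equal length is satisfied by some hierarchy if and only if the comparisons obtained from it by inserting zero or more common steps contain no cycle.*

## 4 Characterizations of Policies

### 4.1 Temporal definiteness

A fluent $F$ is *known after* $\alpha$ if $\mathcal D\models F$ **after** $\alpha$ or $\mathcal D\models\neg F$ **after** $\alpha$. Following Zhang (2002, Section 6.4), we call $F$ *temporally definite* in $\mathcal D$ if, whenever it is known after $\alpha$, it is known after every extension of $\alpha$. A policy is *definite* if it makes every fluent temporally definite in every deterministic domain.

**Theorem 2.** *A policy is definite if and only if it is defined by a hierarchy under which no two distinct traces tie. The strict preferences of every policy are contained in those of a definite policy.*

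Thus adding preferences can always restore definiteness in deterministic domains. Moreover, every policy that achieves this for all such domains is a hierarchy.

### 4.2 Restricted monotonicity

By analogy with Zhang's notion, a policy is *O-monotonic* if $\varphi\mid\!\sim\psi$ implies $\varphi\wedge\chi\mid\!\sim\psi$ for all domains, action strings and observations. It satisfies *rational monotony* (Lehmann and Magidor 1992) if this implication holds whenever $\varphi\mid\!\sim\neg\chi$ fails. The second condition protects conclusions only against observations that were not expected to be false.

**Theorem 3.** *A policy is O-monotonic if and only if it has no strict preference. It satisfies rational monotony if and only if its strict preferences are those of a hierarchy.*

### 4.3 Translation into logic programs

A *situation program* is a finite extended logic program (Gelfond and Lifschitz 1991) of the following form. Each predicate has one situation argument, and its other arguments range over finitely many constants. Situation terms are built from $S_0$, variables and $\mathit{Result}$. Each rule has at most one situation variable. The rules in Zhang's three translations have this form, including those that reason backwards in time. We evaluate situation programs under the ordinary answer set semantics.

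Let $S_\alpha$ be the situation reached from $S_0$ by $\alpha$.

**Definition 5.** A situation program *computes* $\mathcal D$ under a policy if, for all $F$ and $\alpha$, the literal $[\neg]\mathit{Holds}(F,S_\alpha)$ belongs to every answer set exactly when $\mathcal D\models[\neg]F$ **after** $\alpha$. The policy is *programmable* if every domain is computed by some situation program.

For $u,v\in\Sigma^n$, write $u\otimes v$ for the word $(u_1,v_1)\cdots(u_n,v_n)$.

**Theorem 4.** *A policy is programmable if and only if $\{u\otimes v: u\prec v\}$ is regular. In that case its strict preferences are contained in those of a chronological hierarchy.*

This theorem does not assume totality. It shows that the strict preferences of any programmable policy can be explained by priority and temporal order alone.

### 4.4 Decidability

For a fixed policy, we consider two problems whose input is a domain $\mathcal D$ and a fluent $F$. *Plan existence* asks whether $\mathcal D\models F$ **after** $\alpha$ for some $\alpha$. The *definiteness problem* asks whether $F$ is temporally definite in $\mathcal D$. The domain need not be deterministic.

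A policy *counts* if there are distinct records $p,q$ such that, for all $n$ and all $u,v\in\{p,q\}^n$, we have $u\prec v$ whenever $u$ has fewer $q$'s than $v$.

**Theorem 5.** *For a total policy, the following are equivalent.*

1. *It is defined by a chronological hierarchy.*
2. *For all records $p\prec q$, either $pqq\prec qpp$ or $qqp\prec ppq$.*
3. *It does not count.*
4. *It is programmable.*
5. *Its plan existence problem is decidable.*
6. *Its definiteness problem is decidable.*

Condition 2 shows the cost of decidability. For every kind of abnormality, the policy must sometimes prefer two occurrences to one.

**Corollary 2.** *Two programmable total policies that agree on traces of length two are equal. In particular, there are finitely many such policies over $\Sigma$.*

### 4.5 Prediction and postdiction

A policy is *progressive* if, in every domain, each preferred history for $\alpha A$ extends a preferred history for $\alpha$. This allows prediction to proceed one action at a time. A policy is *time-neutral* if $ab\sim ba$ for all records $a,b$. This prevents postdiction from dating an abnormality without evidence.

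**Theorem 6.** *A total policy is progressive if and only if it is defined by a single first level. It is time-neutral if and only if it is defined by a hierarchy of sum levels. A total time-neutral policy with any strict preference counts. It is therefore neither progressive nor programmable, and its plan existence problem is undecidable.*

**Example 5** (Example 2 continued). Take a total policy with $p\prec q$. If $pq\prec qp$, independence makes the last night the only preferred time of the theft. If $qp\prec pq$, it selects the first night.

If $pq\sim qp$, any two words in $\{p,q\}^n$ with equally many $q$'s tie. Since replacing $p$ by $q$ makes a word worse, the policy counts. By Theorem 5, leaving the night open therefore makes plan existence undecidable.

Totality is needed here. The inclusion policy is programmable and leaves the night open, but it is not definite and it fails rational monotony.

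## 5 Related Work

Our questions come from Zhang (2002, Sections 6.3–6.5). He gives sufficient conditions for O-monotonicity and temporal definiteness of individual descriptions, under the prioritized semantics of Zhang and Foo (1997). We vary the preference and obtain necessary and sufficient conditions across all domains. Sandewall (1994) assesses particular entailment methods by determining the classes of scenarios on which they are correct.

The kinds of level are familiar. Chronological preference goes back to Kautz (1986) and Shoham (1988), additive ranks to Spohn (1988), and lexicographic counting of violated defaults appears in Lehmann (1995). Friedman and Halpern (1996) build plausibilities of histories from a commutative operation on plausibilities of transitions, and contrast them with postponement in the stolen car problem. Theorem 1 shows that lexicographic combinations of the three kinds of level exhaust the total policies.

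Three earlier classifications are close to Theorem 1.

- Pivato (2011) represents separable, permutation-invariant preferences by sums in an ordered group. This corresponds to the time-neutral part of Theorem 6.
- Bukh and Sevekari (2019) classify linear orders on words that are invariant under restriction to combinatorial subcubes. Their condition adds to (1) invariance under repeating a coordinate at later positions. In our terms, their orders are linear hierarchies of *first* levels.
- Hillar, Krone and Leykin (2016) ask for a description of the monomial orders that respect increasing maps of indices. Lindner (2017) shows that there are six on $K[x_1,x_2,\ldots]$. Theorem 7 below describes the corresponding orders for any finite number of rows of variables.

Theorem 1 needs neither permutation invariance nor invariance under repetition. It does not assume compatibility with addition, and it applies to partial preorders.

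Several tools are borrowed. Passing from cancellation to additive weights is the method of Scott (1964). At a single length, independence from common coordinates does not imply cancellation (Kraft, Pratt and Seidenberg 1959). Lemma 1 obtains cancellation by using longer traces. The combination of Ramsey's theorem and compactness is the usual construction of indiscernibles (Ehrenfeucht and Mostowski 1956).

The regularity argument in Theorem 4 is standard and rests on Rabin's theory of tree automata (see Thomas 1997). Decidability for closely related programs is due to Eiter and Šimkus (2009). Finally, undecidability for min-plus automata is due to Krob (1994), and Lemma 3 adapts the counter machine technique of Almagor, Boker and Kupferman (2011). Theorem 1 is what makes this technique apply to every total policy that is not chronological.

## 6 Conclusions

Over a finite set of records, independence leaves three ways to build a total preference on histories: add weights, look at the earliest difference, or look at the latest. Every partial policy can be completed by combining them. This determines the policies that guarantee temporal definiteness in deterministic domains. It also locates the exact boundary of decidable planning among total policies.

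Our results concern finite transition systems and preorders on traces. We do not claim that the reduct semantics of Zhang and Foo is itself a policy. We have completed partial policies but have not classified them, and we do not know which of them have decidable plan existence. Example 4 suggests a further problem: to classify the preferences that ignore only common prefixes and suffixes.

## Appendix A: Invariant Orders on Sequences of Vectors

All vector spaces are over $\mathbb Q$. A *sign* on a space $V$ is a map $\sigma:V\to\{-1,0,1\}$ such that $\sigma(-x)=-\sigma(x)$ and

$$\sigma(x+y)=\max(\sigma(x),\sigma(y))\quad\text{whenever }\sigma(x),\sigma(y)\ge0.$$

Multiplication by a positive rational preserves $\sigma$, and the zero set of $\sigma$ is a subspace. Writing $x\le y$ for $\sigma(y-x)\ge0$ gives a total preorder compatible with addition. Let $|x|$ be $x$ if $x\ge 0$, and $-x$ otherwise. We write $x\ll y$ if $m|x|<|y|$ for all positive integers $m$. In that case $\sigma(x+y)=\sigma(y)$.

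A *leading form* of $\sigma$ is a nonzero linear map $\Phi:V\to\mathbb R$ such that $\Phi(x)>0$ implies $\sigma(x)=1$. We use the following standard fact (compare Robbiano 1985).

**Fact.** *A nonzero sign on a finite-dimensional space has a leading form, unique up to a positive factor.*

To see this, choose a basis and a basis vector $e$ with $|e|$ largest. The map $\Phi(x)=\sup\{\lambda\in\mathbb Q:\lambda|e|\le x\}$ is finite and linear, and is a leading form. Any leading form $\Phi'$ is monotone, so $\Phi'=\Phi'(|e|)\,\Phi$.

Let $E$ be a finite-dimensional space, and let $G$ be the space of finitely supported sequences $g=(g_1,g_2,\ldots)$ in $E$. We write $b[t]$ for the sequence with $b$ at position $t$ and zero elsewhere. A sign on $G$ is *invariant* if its value depends only on the list of nonzero entries.

A *linear level* is a function on $G$ of one of three kinds:

- the sign of $f(\sum_t g_t)$, for a linear map $f:E\to\mathbb R$;
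- the first nonzero value of $\tau(g_t)$, for a sign $\tau$ on $E$;
- the last nonzero value of $\tau(g_t)$, for a sign $\tau$ on $E$.

In the last two cases the value is zero if every $\tau(g_t)$ is zero.

**Theorem 7.** *For every invariant sign $\sigma$ on $G$ there is a list of at most $2\dim E$ linear levels such that $\sigma(g)$ is their first nonzero value at $g$, or zero if they all vanish.*

*Proof.* For subspaces $C\subseteq B\subseteq E$, put

$$K(B,C)=\Big\{g\in G:\ g_t\in B\text{ for all }t,\ \sum_tg_t\in C\Big\}.$$

Suppose that $\sigma$ is not identically zero on $K=K(B,C)$. We shall find a linear level that agrees with $\sigma$ wherever the level is nonzero on $K$. Its zero set in $K$ will be some $K(B',C')$ with $\dim B'+\dim C'<\dim B+\dim C$. Starting from $G=K(E,E)$ and repeating this step proves the theorem.

Let $K_n$ consist of the elements of $K$ supported in $\{1,\ldots,n\}$. For $b\in B$ and $i<j$, put $\delta_b(i,j)=b[i]-b[j]$, which belongs to $K$. Each $g\in K_n$ satisfies

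$$g=\sum_{i<n}\delta_{g_i}(i,n)+\Big(\sum_tg_t\Big)[n]. \tag{2}$$

So $K_n$ is spanned by its elements with at most two nonzero entries. By invariance, $\sigma$ is nonzero on $K_2$. It therefore has a leading form $\Phi_n$ on each $K_n$ with $n\ge2$.

The elements of $K_n$ supported in a given set of $m\ge2$ positions form a copy of $K_m$ with the same sign. By the Fact,

$$\text{the restriction of }\Phi_n\text{ to this copy is a nonnegative multiple of }\Phi_m. \tag{3}$$

*Case 1: $\Phi_2(\delta_b(1,2))=0$ for every $b\in B$.*

By (3), each $\Phi_n$ vanishes on all $\delta_b(i,j)$. By (2), $\Phi_n(g)=f_n(\sum_tg_t)$ for a nonzero linear map $f_n$ on $C$. By (3) again, $f_n$ is a positive multiple of $f_2$. Any linear extension of $f_2$ to $E$ gives the required level. Its zero set in $K$ is $K(B,\ker f_2)$.

*Case 2: $\Phi_2(\delta_e(1,2))>0$ for some $e\in B$.*

Put $\lambda^n_{ij}=\Phi_n(\delta_e(i,j))$. By (3), $\lambda^n_{ij}\ge0$, with equality exactly when $\Phi_n$ vanishes on all elements supported in $\{i,j\}$. Hence for each $n$ some $\lambda^n_{ij}$ is positive. Also, $\lambda^n_{ik}=\lambda^n_{ij}+\lambda^n_{jk}$ for $i<j<k$.

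One of $\lambda^3_{12}$ and $\lambda^3_{23}$ must vanish. Otherwise (3) gives $\rho>0$ with $\lambda^4_{jk}=\rho\lambda^4_{ij}$ for all $i<j<k\le4$. Then $\lambda^4_{23}=\rho\lambda^4_{12}=\lambda^4_{24}$, so $\lambda^4_{34}=0$. It follows that $\lambda^4_{23}=\lambda^4_{12}=0$. Thus all $\lambda^4_{ij}$ vanish, a contradiction.

Reversing the list of entries turns $\sigma$ into another invariant sign. With $-e$ in place of $e$, this exchanges the two possibilities, and it exchanges first with last. We may therefore assume that $\lambda^3_{23}=0$.

Applying (3) to $\{1,j,k\}$ gives $\lambda^n_{jk}=0$ for $1<j<k$. So, for $n\ge3$, the form $\Phi_n$ vanishes on all elements supported in $\{2,\ldots,n\}$. The numbers $\lambda^n_{1j}$ are equal and hence positive. Put $\varepsilon_r=\delta_e(r,r+1)$. By invariance, $\varepsilon_r>0$ and

$$h\ll\varepsilon_r\quad\text{for every }h\in K\text{ supported at positions greater than }r. \tag{4}$$

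In particular $\varepsilon_{r+1}\ll\varepsilon_r$. Consequently

$$J=\{x\in K: |x|<\varepsilon_r\text{ for all }r\}$$

is a subspace, and $x\ll\varepsilon_r$ for all $x\in J$ and all $r$. Let $B'=\{b\in B:\delta_b(1,2)\in J\}$. This is a subspace of $B$ that does not contain $e$.

By invariance, the truth of $|\delta_b(i,j)|<\varepsilon_r$ is the same for all triples $i<j<r$. Since the $\varepsilon_r$ decrease, we obtain

$$\begin{aligned}
b\in B'&\ \Longrightarrow\ \delta_b(i,j)\in J&&\text{for all }i<j,\\
b\in B\setminus B'&\ \Longrightarrow\ |\delta_b(i,j)|\ge\varepsilon_r&&\text{for all }i<j<r.
\end{aligned} \tag{5}$$

Define $\tau(b)=0$ for $b\in B'$, and $\tau(b)=\sigma(\delta_b(1,2))$ for $b\in B\setminus B'$. If $\tau(b)=1$ and $\tau(b')\ge0$, then (5) gives $\delta_{b+b'}(1,2)\ge\varepsilon_3/2$, so $\tau(b+b')=1$. Thus $\tau$ is a sign on $B$. Extend it to $E$ by composing with a linear projection onto $B$.

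Let $g\in K$ have an entry outside $B'$, and let $b=g_i$ be the first such entry. We show that $\sigma(g)=\tau(b)$. By invariance, we may assume that $g$ is supported on multiples of three. Then

$$g=\sum_{t<i}\delta_{g_t}(t,i+3)+\delta_b(i,i+3)+h,$$

where $h\in K$ is supported at positions at least $i+3$. The first sum lies in $J$ by (5), and $h\ll\varepsilon_{i+2}$ by (4).

The middle term equals $\delta_b(i,i+1)+\delta_b(i+1,i+3)$, and both summands have sign $\tau(b)$. Its absolute value is therefore at least $|\delta_b(i,i+1)|\ge\varepsilon_{i+2}$. It dominates the other two terms, so $\sigma(g)=\tau(b)$.

The first nonzero value of $\tau(g_t)$ is thus the required level. Its zero set in $K$ is $K(B',C\cap B')$. ∎

## Appendix B: Proofs

Identify each record with its unit vector in $\mathbb Q^\Sigma$. Let $E$ be the subspace of vectors with coordinate sum zero, so that $\dim E=|\Sigma|-1$. For traces $u,v$ of equal length, $v-u=(v_i-u_i)_i$ is an element of the space $G$ of Appendix A.

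To prove Theorem 1 we need two lemmas about an arbitrary policy $\preceq$.

**Lemma 1.** *If $u^j\preceq v^j$ in $\Sigma^n$ for $j=1,\ldots,k$, and $\sum_j(v^j-u^j)=0$, then none of these comparisons is strict.*

*Proof.* For each $i$, the lists $(u^1_i,\ldots,u^k_i)$ and $(v^1_i,\ldots,v^k_i)$ are rearrangements of each other. Let $X$ be the set of words made of $n$ blocks of length $k$, in which block $i$ is a rearrangement of this list. The set $X$ is finite and nonempty.

Take $x\in X$. In each block $i$, label the positions bijectively by $1,\ldots,k$ so that the position labelled $j$ carries $u^j_i$. The positions labelled $j$ then spell $u^j$. For $j=1,\ldots,k$ in turn, overwrite these positions by $v^j$.

By (1), each overwrite moves weakly upwards in $\preceq$, and it moves strictly upwards if $u^j\prec v^j$. The final word $x'$ again belongs to $X$. If some comparison were strict, every $x\in X$ would have an $x'\in X$ with $x\prec x'$. This is impossible in a finite set. ∎

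**Lemma 2.** *There is an invariant sign $\sigma$ on $G$ such that $\sigma(v-u)=1$ whenever $u\prec v$, and $\sigma(v-u)=0$ whenever $u\sim v$.*

*Proof.* We use Motzkin's transposition theorem in the following form. Given finitely many rational vectors, some of them marked, either a linear form is nonnegative on all of them and positive on the marked ones, or a nonnegative rational combination with a positive coefficient on some marked vector is zero.

Apply this to the vectors $v-u$ with $u\preceq v$ in $\Sigma^n$, marking those with $u\prec v$. After denominators are cleared, Lemma 1 excludes the second alternative. So for each $n$ there is a linear form $\Lambda_n$ on $E^n$ that is positive on strict comparisons. It is zero on ties, since these hold in both directions.

The sign axioms, invariance and the required values of $\sigma$ form a set of conditions, each involving finitely many elements of $G$. By compactness of $\{-1,0,1\}^G$, it suffices to satisfy any finite set of these conditions. Choose $k$ bounding the supports and trace lengths that occur in it. Let $\mathcal L$ be the finite set of lists of nonzero entries of the elements involved.

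For $I\subseteq\{1,\ldots,n\}$ with $|I|\le k$, place each list in $\mathcal L$ of length $|I|$ at the positions $I$. Colour $I$ by the resulting signs of $\Lambda_n$. The number of colours does not depend on $n$. For large $n$, Ramsey's theorem gives positions $h_1<\cdots<h_k$ such that the colour of a subset of them depends only on its size. For $g$ supported in $\{1,\ldots,k\}$, put

$$\sigma(g)=\operatorname{sgn}\Lambda_n\Big(\sum_{t\le k}g_t[h_t]\Big).$$

The chosen sign axioms hold by linearity, and the chosen invariance conditions hold by the choice of positions. Finally, when $v-u$ is placed at these positions, it becomes the difference of two traces of length $n$ obtained from $v$ and $u$ by inserting common steps. By (1), it has the required sign. ∎

**Proof of Theorem 1.** Apply Theorem 7 to the sign of Lemma 2. Replace each linear level by a level in the sense of Definition 4, as follows.

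For a sum level with map $f$, fix a record $a_0$ and put $w(a)=f(a-a_0)$. For a first or last level with sign $\tau$, the relation $\tau(b-a)\ge0$ is a total preorder on the finite set $\Sigma$. Choose $w$ such that $w(b)-w(a)$ has sign $\tau(b-a)$.

In each case the verdict on $(u,v)$ equals the value of the linear level at $v-u$. The resulting hierarchy completes $\preceq$ and has at most $2(|\Sigma|-1)$ levels. A total policy equals any policy that completes it. ∎

**Proof of Corollary 1.** Necessity follows from (1). Conversely, suppose there is no cycle. The reflexive and transitive closure of the comparisons obtained by insertion is then a partial order. Inserting a common step preserves this order and its strict part. Lemmas 1 and 2 use no other consequence of (1), so the proof of Theorem 1 applies. ∎

The next proofs use a *test domain* $\mathcal D_U$, defined for nonempty $U\subseteq\Sigma^n$ with $n\ge1$. It has one action $A$. Its states are the prefixes of words in $U$, and the empty word is initial. There is a transition with record $c$ from $x$ to $xc$ whenever both are states, and each word in $U$ has a loop with a fixed record. For $u\in U$, the fluent $F_u$ is true only at $u$.

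This domain is deterministic, and its histories for $A^n$ correspond to the words in $U$. In observations, $F_u$ abbreviates "$F_u$ **after** $A^n$".

**Proof of Theorem 2.** Suppose $u\ne v$ in $\Sigma^n$ and neither is strictly preferred to the other. In $\mathcal D_{\{u,v\}}$, the fluent $F_u$ is known initially and unknown after $A^n$. Hence a definite policy is linear, and Theorem 1 applies.

Conversely, distinct histories for the same action string in a deterministic domain have distinct traces. A linear policy selects exactly one history, so every fluent is always known.

For the last assertion, complete the policy by Theorem 1 and append a level $(\mathit{first},w)$ with $w$ injective. ∎

**Proof of Theorem 3.** Without strict preferences, all histories satisfying an observation are preferred, and O-monotonicity follows. If $u\prec v$, then $F_u$ is concluded in $\mathcal D_{\{u,v\}}$ and is lost on observing $F_v$.

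Now assume rational monotony. We claim that $u\prec v$ implies $u\prec z$ or $z\prec v$ for every $z$ of the same length. Otherwise $u,v,z$ are distinct, and transitivity also excludes $z\prec u$ and $v\prec z$. The preferred traces in $\mathcal D_{\{u,v,z\}}$ are then $u$ and $z$. Thus $\neg F_v$ is concluded and $F_u$ is not. After observing $\neg F_u$, both $v$ and $z$ are preferred. This contradicts rational monotony.

By the claim, the relation "not $v\prec u$" between $u$ and $v$ is transitive. It is a total policy with strict part $\prec$, so Theorem 1 applies.

Conversely, suppose $\prec$ is the strict part of a total policy, and some history preferred given $\varphi$ satisfies $\chi$. Every history preferred given $\varphi\wedge\chi$ ties with that history under the total policy. It is therefore preferred given $\varphi$. ∎

**Proof of Theorem 4.** The ground situations form a full tree of finite degree. A set of ground literals of a situation program $\Pi$ is a finite tuple of sets of nodes. Closure of one such tuple under the Gelfond–Lifschitz transformation of $\Pi$ by another is first-order expressible in this tree. Hence being an answer set is expressible in monadic second-order logic, and so is membership in every answer set. A set of nodes definable in this logic is a regular language (see Thomas 1997). Therefore the set of $\alpha$ for which $\Pi$ entails $\mathit{Holds}(F,S_\alpha)$ is regular.

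Consider the domain with actions $\Sigma\times\Sigma$ and two states, both initial. On action $(a,b)$, the first state loops with record $a$ and the second with record $b$. Let $F$ hold only in the first state. Then $F$ is entailed after $u\otimes v$ exactly when $u\prec v$. So programmability implies regularity.

Conversely, suppose the strict comparisons form a regular language, and take any domain. Regard nonempty histories as words of transitions. The pairs of histories with the same action string and strictly ordered traces form a regular language. By projection and complementation, so do the preferred histories. Hence each language

$$R_L=\{\alpha:\mathcal D\models L\ \textbf{after}\ \alpha\} \tag{6}$$

is regular, and an automaton for it can be computed from $\mathcal D$. The empty action string is checked directly.

Take the product of deterministic automata for these languages. Use the rule $\mathit{State}_{r_0}(S_0)\leftarrow$ for its initial state, and

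$$\mathit{State}_{r'}(\mathit{Result}(A,s))\leftarrow\mathit{State}_r(s)$$

for each transition. Add $[\neg]\mathit{Holds}(F,s)\leftarrow\mathit{State}_r(s)$ whenever $r$ accepts for $R_{[\neg]F}$. Since $R_F$ and $R_{\neg F}$ are disjoint, this program has a unique consistent answer set, and it computes $\mathcal D$.

For the last assertion, let $H$ be a hierarchy completing the policy. Obtain $H'$ by changing every *sum* to *first*. Suppose $u\prec v$. Let $(\mu,w)$ be the first level of $H$ for which some $d_i=w(v_i)-w(u_i)$ is nonzero. All earlier levels of both hierarchies give zero on every word formed from the pairs $(u_i,v_i)$. If $\mu\ne\mathit{sum}$, then $H'$ agrees with $H$ on $(u,v)$.

Suppose $\mu=\mathit{sum}$. Repeat each letter of $u$ and of $v$ exactly $N$ times. The comparison remains strict, as we see by changing the $N$ interleaved copies of $u$ to $v$ one at a time. Take $N$ larger than the number of states of an automaton for the strict comparisons. By pumping, the block of copies of any pair $(u_i,v_i)$ can be made arbitrarily long while the comparison remains strict.

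If some $d_i$ were negative, this would make the verdict of $(\mathit{sum},w)$ negative, although $H$ completes the policy. So all $d_i$ are nonnegative and some are positive. Hence $H'$ strictly prefers $u$ to $v$. ∎

**Lemma 3.** *If a policy counts, its plan existence problem and its definiteness problem are undecidable.*

*Proof.* Let $p,q$ witness counting. An instruction of a two-counter machine leads from one control location to another, and increments, decrements or tests for zero one counter. It is undecidable whether such a machine has a computation from its start location to a different halting location that begins and ends with both counters zero (Minsky 1967).

Call an instruction sequence $\iota_1\cdots\iota_m$ a *path* if it connects these locations when the counters are ignored. Let $c_j(i)$ be the net change of counter $j$ in its first $i$ instructions. The path is a computation of the required kind exactly when, for $j=1,2$,

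$$c_j(i)\ge0\ \text{ for all }i,\qquad c_j(i)\le0\ \text{ if }i=m\text{ or }\iota_i\text{ tests counter }j. \tag{7}$$

The *code* of a path is the action string

$$\mathit{Start}\ \ \iota_1\,\mathit{Tick}^3\ \cdots\ \iota_m\,\mathit{Tick}^3\ \ \mathit{End}.$$

Each instruction occupies a block of four steps. The codes form a regular language, and no code is a proper prefix of another. Our domain runs a deterministic automaton for this language as part of its state. Along a code, the action *Start* chooses one of the following behaviours.

- The *reference* has record $p$ at *Start* and *End*, and records $ppqq$ in each block.
- A *tester* $(j,\eta)$, with $j\in\{1,2\}$ and $\eta=\pm1$, has record $q$ at *Start* and $p$ at *End*. In a block whose instruction changes counter $j$ by $d$, it has $2+2\eta d$ records $q$, followed by records $p$. It may switch permanently to the pattern $ppqq$ at the end of a block. If $\eta=-1$, that block must test counter $j$.

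These behaviours need finitely many states. Let *Goal* be the state reached by the reference after *End*. From *Goal*, each action has two transitions with record $p$, leading to sinks $z$ and $z'$. From every other non-sink state, an action that makes the string cease to be a prefix of a code leads to $z$ with record $p$. Both sinks loop with record $p$. Let $F$ be true only at *Goal*, and let $F'$ be false only at $z'$.

Consider a tester that switches after block $i$, taking $i=m$ if it never switches. On the whole code, its number of $q$'s minus that of the reference is $1+2\eta c_j(i)$. If (7) holds, this is positive for every tester, so the reference is the only preferred history. If (7) fails, it is negative for some tester, so the reference is not preferred. Hence $F$ is entailed after some action string exactly when the machine has the required computation.

Suppose such a computation has code $\alpha$. After one more action, both extensions of the reference are preferred. So $F'$ is unknown, although it was known initially.

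Suppose there is no such computation. Every history ending at $z'$ extends the reference on a code that violates (7). It has more $q$'s than the corresponding extension of some tester, so it is not preferred. Thus $F'$ is always entailed.

Therefore $F'$ is temporally definite exactly when there is no such computation. ∎

**Proof of Theorem 5.** We refer to the six conditions by their numbers.

*1 implies 2.* Let $p\prec q$. The first level distinguishing $p$ from $q$ has $w(p)<w(q)$. If it is a *first* level, then $pqq\prec qpp$. If it is a *last* level, then $qqp\prec ppq$.

*2 implies 3.* If $p,q$ witness counting, then $p\prec q$, $qpp\prec pqq$ and $ppq\prec qqp$.

*3 implies 1.* By Theorem 1, choose a defining hierarchy with as few *sum* levels as possible. Suppose it has one, and let $(\mathit{sum},w)$ be the first. The earlier levels tie on two traces only if the traces have equal weights at every position under each of those levels.

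If any two records with equal weights at all earlier levels also had equal $w$, this level could be deleted. So there are records $p,q$ with equal earlier weights and $w(p)<w(q)$. They witness counting, contrary to condition 3.

*1 implies 4, 5 and 6.* An automaton reading $u\otimes v$ can maintain the current verdict of each level. For a *first* level it keeps the first nonzero sign, and for a *last* level it keeps the most recent one. So Theorem 4 gives programmability, and its proof gives automata for the languages (6). Plan existence asks whether $R_F$ is nonempty. Definiteness asks whether $R_F\cup R_{\neg F}$ is closed under appending an action. Both questions are decidable.

*4 implies 3.* By Theorem 4, the strict preferences are contained in those of a chronological hierarchy. If the policy counted, so would this hierarchy. That is impossible, because 1 implies 3.

Finally, each of 5 and 6 implies 3 by Lemma 3. ∎

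**Proof of Corollary 2.** Both policies are chronological by Theorem 5. By (1), they also agree on single records.

Call a position $i$ *decisive* for $(u,v)$ if $u_i\prec v_i$ and, for every $j\ne i$, the subword of $u$ at positions $\{i,j\}$ is strictly preferred to the corresponding subword of $v$. In a chronological hierarchy, if $u\prec v$, then the position supplying the verdict is decisive. If $u\sim v$, all positions tie and none is decisive. If $v\prec u$, some position $j$ is decisive for $(v,u)$, and this prevents any position from being decisive for $(u,v)$.

So $u\prec v$ holds exactly when a decisive position exists. This depends only on comparisons of length at most two. ∎

**Proof of Theorem 6.** Suppose the policy is progressive and $u\prec v$ in $\Sigma^n$. For any records $c,d$, the history with trace $v$ is not preferred for $A^n$ in $\mathcal D_{\{uc,vd\}}$. Its extension is therefore not preferred for $A^{n+1}$, so $uc\prec vd$.

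Choose $w$ representing the policy on single records. If $w(u_i)=w(v_i)$ for all $i$, changing one position at a time gives $u\sim v$. Otherwise let $i$ be the first position with different weights, say $w(u_i)<w(v_i)$. Changing one position at a time shows that the prefix of $u$ of length $i$ is strictly preferred to that of $v$. By the previous paragraph, $u\prec v$. Thus the policy is defined by $(\mathit{first},w)$.

Conversely, under a single *first* level, a strict comparison survives arbitrary extensions of equal length. Since every history can be extended by every action, the policy is progressive.

A hierarchy of *sum* levels is clearly time-neutral. Conversely, take a hierarchy defining a time-neutral total policy. Let $(\mu,w)$ be its first level that is not a sum. For any records $a,b$, all earlier levels tie on $ab$ and $ba$. Since these traces tie under the policy, $w(a)=w(b)$. So $w$ is constant and the level can be deleted. Repeating this leaves only *sum* levels.

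If there is a strict preference, some remaining level has nonconstant weights. The first such level supplies records that witness counting. By Theorem 5, the policy is not programmable and has undecidable plan existence. It is also not chronological, and hence not progressive. ∎
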